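# Truthful Generative Models for Every Hereditary Property

Claude

*Autonomous unpublished manuscript*

## Abstract

A generative model of a huge object is *truthful* if everything it generates has a prescribed global property. Hu, Livni-Navon and Reingold (CCC 2023) showed how to learn truthful models that are indistinguishable from a single exponential-size object when the property fixes a count, such as the number of edges. We show that this is possible for **every hereditary property** of graphs, hypergraphs, matrices, and other structures of bounded arity, ordered or not. For each constant error, the learner runs in polynomial time and needs only an auditor for the distinguishers. The distinguishers may inspect the labeled substructure on any constant number of random vertices.

We derive three consequences. The first is a learner whose model contains no small pattern that is absent from the true object. The second is a property-preserving version of the Trevisan–Tulsiani–Vadhan regularity lemma. The third is constant-query local reconstruction for all hereditary properties, including those for which Austin and Tao ruled out symmetric local repair. We also prove that the constant error cannot be replaced by any error tending to zero.

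## 1 Introduction

Indistinguishability allows a simple object to stand in for a complicated one. By the regularity lemma of Trevisan, Tulsiani and Vadhan [TTV09], every bounded function is indistinguishable, to a given class of tests, from a function built out of a few of those tests. Work on multigroup fairness [HKRR18] shows how to learn such a substitute from samples. The substitute has the right statistics, but it need not be the right kind of object. A simulated ranking may contain cycles, and a simulated bipartite graph may be full of triangles.

Goldreich, Goldwasser and Nussboim [GGN10] called the missing requirement *truthfulness* and studied it for implementations of huge random objects. Hu, Livni-Navon and Reingold [HLR23] brought it to generative models, where the target is one unknown object of exponential size. Their truthful models preserve counts: the support size of a function, the number of edges of a graph, and in some settings the degrees. This leaves open whether a learned model can preserve the *structure* of its target. Table 1 compares the settings.

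| | Target | Properties guaranteed exactly |
|---|---|---|
| Regularity and multiaccuracy [TTV09, HKRR18] | a single object | none |
| Huge random objects [GGN10] | a known distribution | specific properties |
| Generative models [HLR23] | a single unknown object | counts |
| This paper | a single unknown object | any hereditary property |

*Table 1: Truthfulness guarantees.*

### 1.1 Overall Goal: Truthfulness for Structural Properties

Our objects are functions $f:X^r\to\Sigma$, where $X=\{0,1\}^n$ is the vertex set, and the arity $r$ and the alphabet $\Sigma$ are fixed. A property is *hereditary* if it survives the deletion of vertices. Examples include being a triangle-free, 3-colorable or perfect graph, being a total or partial order, and being a hypergraph with no induced copy of any member of a given family. So are having bounded rank over a finite field, avoiding given submatrices, and being the orientation function of a planar point set.

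We receive samples from an unknown $f^*$ with such a property. In time $\mathrm{poly}(n)$, we want to output a model that the distinguishers cannot tell from $f^*$ and that generates only objects with the property.

One might try to learn an indistinguishable model and then repair it. To see why this fails, let $f^*$ be a complete bipartite graph with randomly chosen sides. Small circuits that see one adjacency entry cannot tell it from a random graph of density $1/2$. That random graph must lose about half of its edges to become triangle-free, and the simplest distinguisher notices the loss. The true bipartition is incompressible, so the model has to invent its own hidden structure. In general, this structure must also fit whatever the distinguishers know about the vertex names.

### 1.2 Our Results

#### Truthful Learning for Every Hereditary Property

**Theorem 1.1 (Informal statement of Theorem 3.1).** *Fix a hereditary property $\mathcal P$, an integer $k$ and an error $\varepsilon>0$. Let $\mathcal D$ be a class of distinguishers that see $k$ random vertices and specified entries among them. If $\mathcal D$ has an efficient auditor with error $\varepsilon$, then a $\mathrm{poly}(n)$-time learner, given samples from any $f^*\in\mathcal P$, outputs an efficient implementation of a model that is $2\varepsilon$-indistinguishable from $f^*$. Every object that the model generates is in $\mathcal P$.*

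The learner needs only the kind of sample that the distinguishers get. For instance, it learns a triangle-free model from single adjacency entries, without ever seeing three vertices together. No cryptographic assumption is used. The theorem concerns dense objects, since sample access does not detect sparse ones. Exact counts are not hereditary, so it complements the results of [HLR23].

The proof rests on a *local simulation lemma*. Suppose that $f\in\mathcal P$ is hidden and that some side information $w$ can be queried. The lemma gives a constant-size randomized rule that queries $w$, always produces a member of $\mathcal P$, and reproduces the joint statistics of $f$ and $w$. To find the rule, we pass to a limit in which $f$ and $w$ are functions of independent hidden variables. Ramsey theory gives a finite table that turns *every* discretized assignment of these variables into a member of $\mathcal P$. We then show that the variables can be resampled locally, conditioned on $w$. The learner applies the lemma repeatedly, taking as side information the tests it has failed so far.

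#### Truthful Learning Without Knowing the Property

If the samples reveal whole $k$-vertex substructures, the learner does not have to be told what to preserve.

**Theorem 1.2 (Informal statement of Theorem 4.1).** *Given an efficient auditor and samples from an arbitrary $f^*$, one can efficiently learn an indistinguishable model in which every $k$-vertex substructure of every generated object also occurs in $f^*$.*

This one model obeys all the universal laws in $k$ variables that $f^*$ obeys.

#### Other Results

- **A truthful regularity lemma (Theorem 4.2).** For fixed $\mathcal P$ and $\varepsilon$, every member of $\mathcal P$ is $\varepsilon$-indistinguishable, to circuits of size $s$, from a single member of $\mathcal P$ with circuit complexity $\mathrm{poly}(n,s)$.
- **Local reconstruction (Theorem 4.3).** Given query access to any object, one can provide query access to a member of $\mathcal P$ whose distance from it is within $\varepsilon$ of the minimum. Each answer costs a constant number of queries.

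#### Impossibility Results

Our constants depend on $\mathcal P$ and $\varepsilon$ through a compactness argument, and we give no explicit bound on them. No bound in terms of $\varepsilon$ alone is possible. For every error $\varepsilon(n)\to0$, some hereditary graph property forces truthful models to have exponential size (Theorem 5.1). If one-way permutations exist, polynomial dependence on $1/\varepsilon$ fails even for a property defined by one law in four variables (Theorem 5.2).

### 1.3 Related Work

The framework and the notion of an auditor come from [HLR23]. An auditor is a weak agnostic learner. Casacuberta et al. [CGK+26] show that multiaccuracy is computationally equivalent to agnostic learning, so an assumption of this kind is needed even without truthfulness. Dwork and Tankala [DT25] apply simulators to property testing, where the simulator need not have the property exactly.

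Hereditary properties are testable for graphs [AS08], hypergraphs [RS09], directed hypergraphs [AT10], and ordered graphs and matrices [ABF17]. Towsner [Tow21] proved a removal lemma for ordered hypergraphs. These results start from an object that nearly has the property and show that a nearby object has it.

The closest work on computing that nearby object is by Austin and Tao [AT10]. They give local repair rules for hereditary properties of undirected graphs and for monotone or partite properties of hypergraphs. They also prove that such rules fail to exist for some hereditary properties of directed graphs and of 3-uniform hypergraphs. Their rules treat the vertices symmetrically. Theorem 4.3 shows that the obstruction disappears when a rule may compare vertex names and use shared randomness, as is allowed in local reconstruction [SS10].

Several ingredients of our proof are known. Treating generic tuples by representatives or density points, and the remaining tuples by Ramsey theory, comes from proofs of removal lemmas [AFKS00, AS08, ES12, ABF17, Tow21]. Of these, [Tow21] is closest to our Step 2. Describing a tuple by its relation to a few random vertices appears in [Ish06, AT10]. Step 3 adapts the contraction argument of exchangeability theory [Kal05]. Lemma 3.3 is a form of agnostic boosting [KK09, Fel10], and the learner's outer loop is a standard energy increment.

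## 2 Preliminaries

**Objects.** Fix an arity $r\ge1$ and a finite alphabet $\Sigma$. An *object* on a finite linearly ordered set $V$ is a function $f:V^r\to\Sigma$. Any finite list of relations of arity at most $r$ can be encoded in this way. Huge objects live on $X=\{0,1\}^n$ with the lexicographic order, and $N=|X|$.

For $S\subseteq V$ with $1\le|S|\le r$, the *label* $f\langle S\rangle$ lists, in lexicographic order, the values of $f$ on the tuples whose set of entries is exactly $S$. An object is specified by choosing its labels freely.

**Definition 2.1 (Hereditary property).** Two objects are *isomorphic* if an increasing bijection carries one to the other. A class $\mathcal P$ of objects is *hereditary* if it is closed under isomorphism and under restriction to subsets of the vertices.

An object is *$C$-almost in $\mathcal P$* if it has at least $C$ vertices and its restriction to a uniformly random $C$-subset is in $\mathcal P$ with probability at least $1-1/C$.

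Properties that ignore the order are a special case. By heredity, being $C$-almost in $\mathcal P$ becomes a stronger condition as $C$ grows.

**Sample access.** Fix $k\ge r$ and a nonempty set $Q\subseteq[k]^r$, and let $A=\Sigma^Q$. For $x\in X^k$, put
$$f[x]=\big(f(x_{i_1},\dots,x_{i_r})\big)_{(i_1,\dots,i_r)\in Q}\in A .$$
A *sample* is a pair $(x,f[x])$ with $x$ uniform. Taking $k=r$ and $Q=\{(1,\dots,r)\}$ gives the sample access of [HLR23]. Taking $Q=[k]^r$ reveals the entire substructure on $k$ random vertices. Constants may depend on $r,\Sigma,k,Q$ without further mention.

**Indistinguishability.** A *test* is a function $g:X^k\times A\to[-1,1]$. A *distinguisher* is a test with values in $[0,1]$, read as acceptance probabilities. A *predictor* $q$ assigns to each $x\in X^k$ a distribution $q(x)$ on $A$. For the target $f^*$, define
$$\mathrm{Adv}(g,q)=\mathbb E_x\Big[g(x,f^*[x])-\sum_{y\in A}q(x)_y\,g(x,y)\Big].$$
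A *model* $M$ is a distribution over objects on $X$. Its predictor $q_M(x)$ is the law of $f[x]$ for $f\sim M$. The model is *$\varepsilon$-indistinguishable* from $f^*$ with respect to a class $\mathcal D$ if $|\mathrm{Adv}(D,q_M)|\le\varepsilon$ for all $D\in\mathcal D$.

**Truthfulness and implementations.** A model is *truthful* for $\mathcal P$ if its support is contained in $\mathcal P$. An *implementation* of $M$ is a circuit that takes a seed and a tuple in $X^r$ and outputs a symbol, such that the object defined by a uniform seed has law $M$. In particular, it gives an ordinary implementation in the sense of [HLR23].

**Definition 2.2 (Auditor).** An *$(\varepsilon,\gamma,\delta)$-auditor* for $\mathcal D$ receives samples from $f^*$ and oracle access to a predictor $q$, and outputs a circuit for a test $g$. If some $D\in\mathcal D$ has $|\mathrm{Adv}(D,q)|\ge\varepsilon$, then $\mathrm{Adv}(g,q)\ge\gamma$ with probability at least $1-\delta$.

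**Two classical theorems.** We use the following results.

**Theorem 2.1 (Aldous–Hoover; see [Kal05, Theorem 7.22 and Lemma 7.35]).** *Let $(Y_x)$ be random variables in a standard Borel space, indexed by the nonempty tuples of at most $k$ distinct positive integers. Suppose that their joint law is invariant under permutations of the integers, and that subfamilies supported on disjoint sets of integers are independent. Then there are measurable functions $\Psi_1,\dots,\Psi_k$ such that $(Y_x)$ has the same law as*
$$\Big(\Psi_{|x|}\big((U_{\{x_i:i\in I\}})_{\emptyset\ne I\subseteq[|x|]}\big)\Big)_x,$$
*where the $U_B$ are independent and uniform in $[0,1]$.*

A *colored system* is a finite linearly ordered set in which each nonempty subset of size at most $r$ has a color, taken from a fixed finite palette for that size. Copies and isomorphisms preserve the order and the colors. The next statement is the Ramsey theorem for ordered structures, applied once for each isomorphism type of size at most $r$.

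**Theorem 2.2 (Nešetřil–Rödl [NR77], Abramson–Harrington [AH78]).** *For every colored system $H$ and every $\ell$, there is a colored system $H'$ with the following property. For every map $\chi$ from the nonempty subsets of $H'$ of size at most $r$ to $[\ell]$, there is a copy of $H$ in $H'$ on which $\chi(S)$ depends only on the isomorphism type of the system induced on $S$.*

## 3 Learning Objects with a Hereditary Property

**Theorem 3.1.** *For every hereditary $\mathcal P$ and every $\varepsilon\in(0,1)$, there is a constant $C$ for which the following holds. Let $\gamma\le\varepsilon$ and $\delta'\le\delta\gamma^2/C$. Suppose that $\mathcal D$ has an $(\varepsilon,\gamma,\delta')$-auditor with running time $W_1$ and output size $W_2$. Then there is a learner that, given samples from any $f^*$ that is in $\mathcal P$ or $C$-almost in $\mathcal P$, outputs an implementation of a model $M$ such that:*

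1. *$M$ is always truthful for $\mathcal P$;*
2. *with probability at least $1-\delta$, $M$ is $2\varepsilon$-indistinguishable from $f^*$ with respect to $\mathcal D$.*

*The learner runs in time $C\cdot\mathrm{poly}(n,\gamma^{-1},\log\delta^{-1},W_1,W_2)$. The implementation has size $C\cdot\mathrm{poly}(n,\gamma^{-1},W_2)$ and seed length at most $Cn$. The polynomials do not depend on $\mathcal P$ or $\varepsilon$.*

The models are given by local rules, which we define for an arbitrary finite ordered set $X$. *Side information* is a function $w:X^k\to\Gamma$, where $\Gamma$ is finite. The *profile* of a tuple $z=(z_1,\dots,z_\ell)$ records which of $<,=,>$ holds between each two entries, together with all the values $w(z_{i_1},\dots,z_{i_k})$. Given *anchors* $a\in X^t$, we write $\tau_a(x)$ for the profile of the concatenation $(a,x)$.

**Definition 3.1 (Safe rule).** A *$t$-rule* $R$ is a finite table that is used as follows. Given $w$, anchors $a\in X^t$, and a string $\xi_B\in\{0,1\}^t$ for each $B\subseteq X$ with $1\le|B|\le r$, it defines the object
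$$R^{w,a,\xi}(x)=R\Big(\tau_a(x),\ (\xi_{\{x_i:i\in I\}})_{\emptyset\ne I\subseteq[r]}\Big),\qquad x\in X^r .$$
The rule is *safe* if $R^{w,a,\xi}\in\mathcal P$ for all $X$, $w$, $a$ and $\xi$.

For uniform $\xi$ and $x\in X^k$, the law of $R^{w,a,\xi}[x]$ depends only on $\tau_a(x)$. Call it $q_R(\tau_a(x))$.

Let $\nu$ be a distribution of pairs $(\tau,y)$, where $\tau$ is the profile of a $(t+k)$-tuple and $y\in A$. Define $\mathrm{err}(R,\nu)$ to be the total variation distance between $\nu$ and the distribution obtained by keeping $\tau$ and redrawing $y$ from $q_R(\tau)$. Put
$$e_t(\nu)=\min\{\mathrm{err}(R,\nu):R\text{ is a safe }t\text{-rule}\},$$
with $e_t=1$ if there is no safe $t$-rule. Both $\mathrm{err}(R,\cdot)$ and $e_t$ are 2-Lipschitz in total variation distance.

**Lemma 3.2 (Local simulation).** *For every hereditary $\mathcal P$, finite $\Gamma$ and $\eta\in(0,1)$, there is a constant $C$ with the following property. Let $f$ be an object on $X$ that is $C$-almost in $\mathcal P$, and let $w:X^k\to\Gamma$ be arbitrary. Write $\nu_a$ for the law of $(\tau_a(x),f[x])$ when $x\in X^k$ is uniform. Then, for some $t\le C$,*
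$$\mathbb E_{a\in X^t}\,e_t(\nu_a)\le\eta .$$

Each use of this lemma multiplies the circuit size by a constant, so we can use it only a constant number of times. The auditor's advantage $\gamma$ may be as small as $1/\mathrm{poly}(n)$, and we therefore boost it first.

**Lemma 3.3.** *Let $\eta=\varepsilon/8$. Given a circuit for a predictor $q$, one can use $O(\gamma^{-2})$ auditor calls and empirical estimates to find a $\{0,1\}$-valued test $h$. Unless one of the calls or estimates fails,*
$$\mathrm{Adv}(h,q)\ge\sup_{D\in\mathcal D}|\mathrm{Adv}(D,q)|-\varepsilon-\eta .$$
*The test is computed by one call to $q$ and $\mathrm{poly}(\gamma^{-1},W_2)$ operations on numbers of polynomial length.*

*Proof.* Let $\beta\in[\gamma/64,\gamma/32]$ be a power of two, so that $4\beta\le\eta$ and $4\beta<\gamma$. Maintain a list of tests $g_1,g_2,\dots$, initially empty, and define
$$p(x)_y\ \propto\ \prod_i\big(1+\beta g_i(x,y)\big),\qquad h(x,y)=\mathbf 1\big[p(x)_y>q(x)_y\big].$$
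In each iteration there are two candidate tests: the auditor's output on $p$, and $-h$. Estimate the advantage of each against $p$ to within $\beta$. If one estimate is at least $3\beta$, append that test to the list. Otherwise output $h$.

The potential $\mathbb E_x[-\ln p(x)_{f^*[x]}]$ is nonnegative and starts at $\ln|A|$. For $|z|\le1/2$ we have $z-z^2\le\ln(1+z)\le z$. Hence appending $g$ lowers the potential by at least $\beta\,\mathrm{Adv}(g,p)-\beta^2\ge\beta^2$. There are therefore at most $\beta^{-2}\ln|A|+1$ iterations, and we stop after that many in any case.

At the end, both candidates have advantage below $4\beta$. Thus $|\mathrm{Adv}(D,p)|<\varepsilon$ for all $D\in\mathcal D$, and $\mathrm{Adv}(h,p)\ge-\eta$. Put $\Delta=\mathbb E_x\,d_{\mathrm{TV}}(p(x),q(x))$. Then $\mathrm{Adv}(h,q)=\mathrm{Adv}(h,p)+\Delta$ and $|\mathrm{Adv}(D,q)|\le\varepsilon+\Delta$, which gives the claim. ∎

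We now deduce the theorem. The proof of Lemma 3.2 occupies the rest of the section.

*Proof of Theorem 3.1.* Put $\eta=\varepsilon/8$ and $J=\lfloor|A|/\eta^2\rfloor+1$. Let $\Gamma_1$ have one element. Given $\Gamma_i$, let $C_i$ be the constant of Lemma 3.2 for $\Gamma_i$ and error $\eta/2$. Let $\Gamma_{i+1}$ consist of all pairs formed by a profile over $\Gamma_i$ of a $(t+k)$-tuple, with $t\le C_i$, and an element of $\{0,1\}^A$. Put $C_0=\max_{i\le J}C_i$.

These constants, the corresponding lists of safe rules, and the members of $\mathcal P$ on fewer than $C_0$ vertices are finite data. We build them into the learner. The constant $C\ge C_0$ is taken large enough for all the bounds below.

If $N<C_0$, then $f^*\in\mathcal P$. The learner draws enough samples to see every $x\in X^k$ with probability $1-\delta$, and outputs a member of $\mathcal P$ consistent with them. Otherwise $f^*$ is $C_0$-almost in $\mathcal P$, and the learner proceeds as follows.

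**Learning algorithm.** Start with the constant function $w_1:X^k\to\Gamma_1$. In round $i=1,\dots,J$, use $w_i$ as the side information.

1. For each $t\le C_i$, draw $O(\log(J/\delta))$ anchor tuples $a\in X^t$. Estimate each $\nu_a$ from samples of $f^*$ to within total variation distance $\eta/4$. Choose the anchors $a$ and the safe rule $R$ with the smallest estimated error. Put $q(x)=q_R(\tau_a(x))$.
2. Obtain $h$ from Lemma 3.3 and estimate $\mathrm{Adv}(h,q)$ to within $\eta$. If the estimate is at most $4\eta$, or if $i=J$, output the model $R^{w_i,a,\xi}$ with $\xi$ random.
3. Otherwise set $w_{i+1}(x)=(\tau_a(x),h(x,\cdot))$.

**Implementation.** Generate $\xi$ by a $2^k$-wise independent hash function, which needs a seed of $O(n)$ bits. A sample depends on fewer than $2^k$ of the strings $\xi_B$, so the predictor of the model is exactly $q$.

**Truthfulness.** By Lemma 3.2, a safe $t$-rule exists for some $t\le C_i$. The learner therefore always outputs a safe rule, and every seed yields a member of $\mathcal P$.

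**Indistinguishability.** For the value of $t$ given by Lemma 3.2, Markov's inequality shows that a random $a$ has $e_t(\nu_a)\le\eta$ with probability at least $1/2$. With probability at least $1-\delta$, every round draws such an $a$, and all estimates and auditor calls succeed. Assume this from now on. The pair chosen in each round then satisfies $\mathrm{err}(R,\nu_a)\le2\eta$.

If the estimate in item 2 is at most $4\eta$, Lemma 3.3 gives $|\mathrm{Adv}(D,q)|\le\varepsilon+6\eta\le2\varepsilon$ for all $D\in\mathcal D$. It remains to show that this happens in some round.

For a function $u$ on $X^k$, let $p_u(x)$ be the conditional law of $f^*[x]$ given $u(x)$. Define the energy $\mathcal E(u)=\mathbb E_x\|p_u(x)\|_2^2\in[0,1]$. If $u'$ determines $u$, then
$$\mathcal E(u')-\mathcal E(u)=\mathbb E_x\|p_{u'}(x)-p_u(x)\|_2^2 .$$

Suppose the estimate in round $i$ exceeds $4\eta$, so that $\mathrm{Adv}(h,q)>3\eta$. Define $w_{i+1}$ as in item 3. Since
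$$\mathbb E_x\,d_{\mathrm{TV}}\big(q(x),p_{\tau_a}(x)\big)=\mathrm{err}(R,\nu_a)\le2\eta,$$
we have $\mathrm{Adv}(h,p_{\tau_a})>\eta$. The value $w_{i+1}(x)$ determines $h(x,\cdot)$, so by Cauchy–Schwarz,
$$\eta<\mathbb E_x\big\langle h(x,\cdot),\,p_{w_{i+1}}(x)-p_{\tau_a}(x)\big\rangle\le\sqrt{|A|\,\big(\mathcal E(w_{i+1})-\mathcal E(\tau_a)\big)} .$$
Also, $\tau_a(x)$ determines $w_i(x)$. Hence $\mathcal E(w_{i+1})>\mathcal E(w_i)+\eta^2/|A|$, which cannot hold in all $J$ rounds.

**Efficiency.** Evaluating $\tau_a$ takes a constant number of comparisons and calls to $w_i$. The circuit for $w_{i+1}$ thus consists of a constant number of copies of the circuit for $w_i$ and $\mathrm{poly}(n,\gamma^{-1},W_2)$ further gates. The number of rounds, the number of rules, and the support sizes of the distributions $\nu_a$ are constants. The stated bounds follow. ∎

### 3.1 Step 1: A Limit Object with Independent Hidden Variables

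Suppose that Lemma 3.2 fails for some $\mathcal P$, $\Gamma$ and $\eta$. Then for every $j$ there are $X_j$, $f_j$ and $w_j$ such that $f_j$ is $j$-almost in $\mathcal P$ and
$$\mathbb E_{a\in X_j^t}\,e_t(\nu_a)>\eta\qquad\text{for all }t\le j. \tag{1}$$

Draw $v_1,v_2,\dots$ independently and uniformly from $X_j$. Record the order relations among them, the values of $f_j$ and $w_j$ on all their tuples, and the positions $\rho_i=\mathrm{rank}(v_i)/|X_j|$. This record is a random point of a compact metrizable product space. After passing to a subsequence, its law converges weakly.

The limit has the invariance and independence required by Theorem 2.1. Its positions are independent and uniform in $[0,1]$. They are therefore almost surely distinct, and the recorded order is the order of the positions.

In the representation of Theorem 2.1, the position of $v$ is a function of $U_{\{v\}}$. We may instead draw the position first, and then draw the old $U_{\{v\}}$ from its conditional law using a fresh uniform variable. We call the fresh variable $U_{\{v\}}$ from now on.

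This gives the following description of the limit on any countable set $V$. The *hidden variables* are independent uniform variables $\rho_v$ for $v\in V$, and $U_B$ for $B\subseteq V$ with $1\le|B|\le k$. We say that $\rho_v$ is *attached* to $\{v\}$ and that $U_B$ is attached to $B$. The hidden variables determine an order on $V$, side information $w$ and an object $f$. Each value depends only on the variables attached to subsets of its tuple, and the construction commutes with renaming the vertices.

In particular, there are measurable functions $F_1,\dots,F_r$ such that
$$f\langle S\rangle=F_{|S|}(U[S]),\qquad U[S]=\big((\rho_v)_{v\in S},\ (U_B)_{\emptyset\ne B\subseteq S}\big),$$
where the coordinates are listed according to the increasing enumeration of $S$.

For fixed $\ell$, the vertices $v_1,\dots,v_\ell$ are distinct and induce a member of $\mathcal P$ with probability tending to 1. Hence, in the limit,
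$$f\in\mathcal P\ \text{ almost surely, for every finite }V. \tag{2}$$

### 3.2 Step 2: A Finite Template That Always Satisfies the Property

The functions $F_s$ read real numbers, and (2) may fail on a null set. We replace them by a finite table that has no exceptions.

An *$m$-complex* on a finite ordered set $V$ is a pair $(b,c)$. Here $b:V\to[m]$ is nondecreasing, and $c$ assigns a color in $[m]$ to each nonempty subset of size at most $r$. The *type* of such a subset $S$ is the isomorphism class of the complex restricted to $S$. We call $S$ *crossing* if $b$ is injective on it.

A *template* $\Phi$ assigns a label to each type. It therefore turns each $m$-complex into an object $\Phi(b,c)$. The template is *safe* if $\Phi(b,c)\in\mathcal P$ for every $m$-complex. The hidden variables define the *rounded complex*, given by $b(v)=\lceil m\rho_v\rceil$ and $c(B)=\lceil mU_B\rceil$.

**Lemma 3.4.** *For every $\theta>0$, there are an integer $m$ and a safe template $\Phi$ such that the rounded complex on $V=[k]$ satisfies $\Pr[\Phi(b,c)\ne f]\le\theta$.*

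*Proof.* **Labels for crossing types.** Let $I_i=((i-1)/m,\,i/m]$. Independently and uniformly, choose representatives $\bar\rho_i\in I_i$ and $\bar U_{K,i}\in I_i$ for all $i\in[m]$ and all $K\subseteq[m]$ with $1\le|K|\le r$. For a crossing set $S$ of an $m$-complex, put
$$\bar U[S]=\big((\bar\rho_{b(v)})_{v\in S},\ (\bar U_{b(B),c(B)})_{\emptyset\ne B\subseteq S}\big).$$
This point depends only on the type of $S$. The *prescribed label* of that type is $F_{|S|}(\bar U[S])$.

Since $S$ is crossing, distinct subsets $B\subseteq S$ have distinct images $b(B)$. So $\bar U[S]$ is uniform in a grid cube of side $1/m$. For the rounded complex, $U[S]$ and $\bar U[S]$ lie in the same cube, and given that cube they are independent and uniform in it.

Each level set of $F_{|S|}$ can be approximated in measure by a finite union of dyadic cubes. Hence the probability that $S$ is crossing and its prescribed label differs from $f\langle S\rangle$ tends to zero as $m\to\infty$ through powers of two. The probability that $b$ is not injective on $[k]$ is at most $k^2/m$.

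We can therefore fix $m$ and the representatives so that every template using the prescribed labels errs with probability at most $\theta$. By the Lebesgue density theorem, we can also require that each of the finitely many points $\bar U[S]$ lies in the interior of its cube and is a density point of its level set of $F_{|S|}$.

**The prescribed labels are consistent with $\mathcal P$.** We claim:

(∗) For every $m$-complex $(b,c)$ on a set $V$, some member of $\mathcal P$ on $V$ has the prescribed label on every crossing set.

For small $\lambda>0$, draw each $\rho_v$ uniformly within distance $\lambda$ of $\bar\rho_{b(v)}$. Draw each $U_B$ with $|B|\le r$ uniformly within distance $\lambda$ of $\bar U_{b(B),c(B)}$. All draws are independent. Their law is absolutely continuous, so by (2) the resulting object, ordered by $\rho$, is almost surely in $\mathcal P$.

Because $b$ is nondecreasing, the order by $\rho$ equals the given order of $V$ with probability at least $1/|V|!$. For each crossing $S$, the point $U[S]$ is uniform in a cube of side $2\lambda$ centered at $\bar U[S]$. It yields the prescribed label with probability tending to 1 as $\lambda\to0$. For small enough $\lambda$, all these events hold together with positive probability. This proves (∗).

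**Labels for the other types.** Call a template *admissible* if it uses the prescribed labels. We first show that for each $m$-complex $H$, some admissible template $\Phi_H$ has $\Phi_H(H)\in\mathcal P$.

View $H$ as a colored system by including $b(v)$ in the color of $\{v\}$. Take $H'$ from Theorem 2.2, with $\ell$ equal to the number of possible labels. Sort the vertices of $H'$ by their $b$-values, keeping the old order among ties. This gives an $m$-complex $H''$. Every copy of $H$ in $H'$ keeps its internal order, so it is also a copy in $H''$.

Apply (∗) to $H''$ to obtain $g\in\mathcal P$, and put $\chi(S)=g\langle S\rangle$. On some copy of $H$, the label $g\langle S\rangle$ depends only on the type of $S$. This assignment of labels to types extends to an admissible template $\Phi_H$. The object $\Phi_H(H)$ is isomorphic to a restriction of $g$, so it is in $\mathcal P$.

Finally, suppose that no admissible template is safe. For each of the finitely many admissible $\Phi$, choose a complex $H_\Phi$ with $\Phi(H_\Phi)\notin\mathcal P$. Form one complex $H$ containing them all: take their disjoint union, sort it by $b$ while keeping each internal order, and color the new subsets arbitrarily. For $\Phi=\Phi_H$ we have $\Phi(H)\in\mathcal P$. Heredity then gives $\Phi(H_\Phi)\in\mathcal P$, a contradiction. ∎

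### 3.3 Step 3: Resampling the Hidden Variables Locally

A rule can read only the order and the side information. It cannot recover the hidden variables from them, but we show that it can draw new ones with the right conditional law.

Consider the limit on $V\cup T$, where $V=[k]$ and $T=\{a_1,a_2,\dots\}$ is an infinite set of anchors disjoint from $V$. For $S\subseteq V$, define:

- $O_S$, the order and the side information on $S\cup T$;
- $Z_S$, the family of hidden variables attached to the sets $B\subseteq V\cup T$ with $B\cap V=S$.

Thus $Z_\emptyset$ consists of the hidden variables of the anchors. For nonempty $B\subseteq V$, let $\xi_B$ be fresh independent uniform variables in $[0,1]$.

**Lemma 3.5.** *There are random variables $Z'_S$, for $S\subseteq V$ with $|S|\le r$, such that $Z'_\emptyset=Z_\emptyset$ and:*

1. *$(O_V,(Z'_S)_S)$ has the same law as $(O_V,(Z_S)_S)$;*
2. *for nonempty $S$, we have $Z'_S=G_{|S|}\big(Z_\emptyset,\,O_S,\,(\xi_B)_{\emptyset\ne B\subseteq S}\big)$. Here $G_1,\dots,G_r$ are measurable, and all data are listed according to the increasing enumeration of $S$.*

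*Proof.* Fix a nonempty $S$. For a set $T'$ of vertices disjoint from $S$, let $\mathcal F(T')$ be the $\sigma$-field generated by the order and side information on $S\cup T'$, together with the hidden variables attached to those $B\subseteq S\cup T'$ that do not contain $S$. Then $\mathcal F(T)$ is generated by
$$H_S=\big(O_S,\ (Z_{S'})_{S'\subsetneq S}\big).$$
Put $T^+=T\cup(V\setminus S)$. The larger field $\mathcal F(T^+)$ determines $O_V$ and every $Z_{S'}$ with $S'\not\supseteq S$.

We claim that $Z_S$ has the same conditional law given either field. Let $\varphi$ be a bounded measurable function of finitely many coordinates of $Z_S$. These coordinates involve only a finite set $T_0$ of anchors. There is a bijection $S\cup T\to S\cup T^+$ that fixes $S\cup T_0$ pointwise.

Renaming the vertices by this bijection preserves $\varphi$ and the law of the hidden variables, and it carries $\mathcal F(T)$ to $\mathcal F(T^+)$. So $\mathbb E[\varphi\mid\mathcal F(T)]$ and $\mathbb E[\varphi\mid\mathcal F(T^+)]$ have the same $L^2$ norm. The first is an orthogonal projection of the second, and hence they are equal almost surely. Such functions $\varphi$ determine conditional laws, which proves the claim.

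By symmetry, for any fixed enumeration of $S$, the conditional law of $Z_S$ given $H_S$ is described by a kernel that depends only on $|S|$. The increasing enumeration is determined by $O_S$, so the same kernel applies to it. Realize this kernel as a measurable function of $H_S$ and one independent uniform variable.

Now process the nonempty sets $S$ in order of nondecreasing size. Define $Z'_S$ by applying that function to $(O_S,(Z'_{S'})_{S'\subsetneq S})$ and $\xi_S$. Item 2 follows by unwinding the recursion.

No set processed before $S$ contains $S$. By the claim, the kernel therefore also gives the conditional law of $Z_S$ given $O_V$, $Z_\emptyset$ and all the earlier $Z_{S'}$. Item 1 follows by induction along the processing order. ∎

### 3.4 Step 4: Back to Finite Objects

*Proof of Lemma 3.2.* We derive a contradiction to (1). Take $m$ and $\Phi$ from Lemma 3.4 with $\theta=\eta/2$. The variables $Z'$ of Lemma 3.5 define positions $\rho'_v$, an object $f'$ and a rounded complex $(b',c')$ on $V=[k]$. By item 1 of that lemma,
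$$(Z_\emptyset,O_V,f')\overset{d}{=}(Z_\emptyset,O_V,f)\qquad\text{and}\qquad\Pr[\Phi(b',c')\ne f']\le\eta/2. \tag{3}$$

Almost surely, $\rho_v$ is the limiting fraction of anchors below $v$, which is a function of $O_V$. By item 1, the same holds for $\rho'_v$. So $\rho'_v=\rho_v$, and
$$b_t(v)=\max\Big\{1,\ \Big\lceil\tfrac mt\,\big|\{i\le t:a_i<v\}\big|\Big\rceil\Big\}$$
converges almost surely to $b'(v)$. The function $b_t$ is nondecreasing for every placement of the anchors.

Write $\tau_t$ for the profile with respect to $a_1,\dots,a_t$. By item 2 of Lemma 3.5, the color $c'(S)$ is a measurable function of $Z_\emptyset$, $O_S$ and $(\xi_B)_{B\subseteq S}$. Let $c_t(S)$ be its most likely value given $Z_\emptyset$, $\tau_t(S)$ and the first $t$ bits of each $\xi_B$ with $B\subseteq S$. Here $S$ is listed in increasing order, and we use the same function for all sets of a given size. By martingale convergence, $\Pr[c_t(S)\ne c'(S)]\to0$. We can thus fix $t$ such that
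$$\Pr[\Phi(b_t,c_t)\ne f']<\eta. \tag{4}$$

For each value $z$ of $Z_\emptyset$, the recipe $\Phi(b_t,c_t)$ is a $t$-rule $R_z$, with $c_t$ defined arbitrarily on inputs of probability zero. This rule is safe. Indeed, for any $X$, $w$, $a$ and $\xi$, the pair $(b_t,c_t)$ is an $m$-complex on $X$, and $\Phi$ is safe.

Let $x=(1,\dots,k)$, and let $\nu^z$ be the conditional law of $(\tau_t(x),f[x])$ given $Z_\emptyset=z$. By (3), it is also the conditional law of $(\tau_t(x),f'[x])$. Given $Z_\emptyset=z$ and $\tau_t(x)$, the answer $\Phi(b_t,c_t)[x]$ has law $q_{R_z}(\tau_t(x))$. We thus have a coupling of the two distributions compared in $\mathrm{err}(R_z,\nu^z)$, and (4) gives
$$\mathbb E\,e_t(\nu^{Z_\emptyset})\le\mathbb E\,\mathrm{err}(R_{Z_\emptyset},\nu^{Z_\emptyset})<\eta. \tag{5}$$

It remains to compare $\nu^{Z_\emptyset}$ with the distributions $\nu_a$ on $X_j$. For outcomes $\omega_1,\dots,\omega_\ell$,
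$$\mathbb E_a\prod_{i=1}^{\ell}\nu_a(\omega_i)=\Pr_{a,x^1,\dots,x^\ell}\Big[(\tau_a(x^i),f_j[x^i])=\omega_i\text{ for all }i\Big],$$
where $x^1,\dots,x^\ell\in X_j^k$ are independent and uniform. This event concerns $t+\ell k$ random vertices, so its probability converges to the corresponding probability in the limit.

In the limit, disjoint $k$-tuples give independent outcomes conditioned on $Z_\emptyset$. The limiting probability is therefore $\mathbb E\prod_i\nu^{Z_\emptyset}(\omega_i)$. So expectations of all polynomials in $\nu_a$ converge. Since $e_t$ is continuous on a compact simplex, the Stone–Weierstrass theorem gives
$$\mathbb E_a\,e_t(\nu_a)\to\mathbb E\,e_t(\nu^{Z_\emptyset}).$$
Together with (5), this contradicts (1) for large $j$. ∎

## 4 Unknown Properties, Single Objects, and Reconstruction

### 4.1 Truthful Learning Without Knowing the Property

**Theorem 4.1.** *Let $Q=[k]^r$. For every $\varepsilon\in(0,1)$, there are a constant $C$ and a learner, with the auditor assumption and efficiency of Theorem 3.1, that work for every target $f^*$. With probability at least $1-\delta$, the learned model is $2\varepsilon$-indistinguishable from $f^*$, and every restriction of every generated object to at most $k$ vertices is isomorphic to a restriction of $f^*$.*

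*Proof.* Let $\mathcal S$ be a set of isomorphism classes of objects on at most $k$ vertices. Let $\mathcal P_{\mathcal S}$ consist of the objects whose restrictions to at most $k$ vertices all lie in $\mathcal S$. There are finitely many such properties, and they are hereditary. Let $C_*\ge k^2$ be at least the constant of Theorem 3.1 for each of them. If $N<C_*$, we learn $f^*$ entirely from samples, so assume $N\ge C_*$.

Let $K$ be the number of isomorphism classes on $k$ vertices. Draw $O(KC_*^{k+1}\log(2K/\delta))$ samples, and let $\mathcal S$ consist of the observed substructures and their restrictions. Each sample has $k$ distinct vertices with probability at least $1/2$. So with probability at least $1-\delta/2$, we observe every class that is induced by at least a $1/(KC_*^{k+1})$ fraction of the $k$-subsets.

In that event, at most a $C_*^{-k-1}$ fraction of the $k$-subsets induce a class outside $\mathcal S$. A union bound shows that $f^*$ is $C_*$-almost in $\mathcal P_{\mathcal S}$. Apply Theorem 3.1 to $\mathcal P_{\mathcal S}$, with fresh samples and failure probability $\delta/2$. ∎

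### 4.2 A Truthful Regularity Lemma

**Theorem 4.2.** *For every hereditary $\mathcal P$ and every $\varepsilon\in(0,1)$, there is a constant $C$ with the following property. Let $\mathcal D$ be a finite nonempty class of $\{0,1\}$-valued distinguishers, and let $f^*\in\mathcal P$ be an object on $X$. Then some $f\in\mathcal P$ on $X$ satisfies*
$$\big|\mathbb E_xD(x,f[x])-\mathbb E_xD(x,f^*[x])\big|\le\varepsilon\qquad\text{for all }D\in\mathcal D,$$
*and is computed by a circuit with at most $C$ gates from $\mathcal D$ and $C(n+\log|\mathcal D|)^{O(r)}$ other gates.*

*Proof.* Let $L=O(\varepsilon^{-2}\log(2|\mathcal D|))$, with a sufficiently large implied constant. If $N<\max\{C_0,4(Lk)^2\}$, use the table of $f^*$.

Otherwise, run the learning algorithm of Section 3 with exact expectations and the best anchors. In item 2, let $h$ be the test of largest advantage among all $D$ and $1-D$ with $D\in\mathcal D$. The same energy argument yields a safe rule that makes a constant number of calls to $\mathcal D$. Its predictor $q$ has $|\mathrm{Adv}(D,q)|\le4\eta=\varepsilon/2$ for every $D\in\mathcal D$.

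Generate $\xi$ by a $2^kL$-wise independent hash function, and let $f_\xi\in\mathcal P$ be the resulting object. Draw $x^1,\dots,x^L\in X^k$ independently. Two of them share a vertex with probability at most $(Lk)^2/N\le1/4$. For pairwise disjoint tuples, the answers $f_\xi[x^i]$ are independent with laws $q(x^i)$.

By Hoeffding's inequality and a union bound, with probability at least $1/2$, every $D$ has empirical acceptance rate within $\varepsilon/4$ of its acceptance probability under $q$. For each fixed $\xi$, with probability at least $3/4$, every empirical rate is also within $\varepsilon/4$ of $\mathbb E_xD(x,f_\xi[x])$. Both events therefore occur together for some seed. Fixing that seed gives $f$. ∎

### 4.3 Local Reconstruction

Let $\mathrm{dist}(f,w)$ be the fraction of $X^r$ on which two objects differ. Let $\mathrm{dist}(w,\mathcal P)$ be its minimum over the objects $f\in\mathcal P$ on $X$.

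**Theorem 4.3.** *For every hereditary $\mathcal P$ and every $\varepsilon\in(0,1)$, there are a constant $C$ and a deterministic algorithm with the following behavior. Given a seed of $Cn$ bits, oracle access to any $w:X^r\to\Sigma$, and $x\in X^r$, it makes at most $C$ queries and outputs a symbol $f(x)$. If $\mathcal P$ has a member on $X$, then $f\in\mathcal P$ for every seed, and*
$$\Pr_{\mathrm{seed}}\big[\mathrm{dist}(f,w)\le\mathrm{dist}(w,\mathcal P)+\varepsilon\big]\ge2/3 .$$

*Proof.* If $N$ is below a suitable constant, read all of $w$ and use a nearest member of $\mathcal P$. Otherwise apply Lemma 3.2 with $k=r$, $Q=\{(1,\dots,r)\}$, $\Gamma=\Sigma$ and $\eta=\varepsilon/13$. The side information is $w$, and the object being simulated is a member of $\mathcal P$ nearest to $w$.

For each $t$ up to the constant of the lemma, the seed specifies anchors $a\in X^t$ and a $2^{r+1}$-wise independent $\xi$. The safe rules give a constant number of candidate objects $R^{w,a,\xi}$, all in $\mathcal P$.

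By Markov's inequality, with probability at least $9/10$ over the anchors, some candidate has $\mathrm{err}(R,\nu_a)\le10\eta$. Since $\tau_a(x)$ determines $w(x)$, the expected distance of this candidate from $w$, over $\xi$, is at most $\mathrm{dist}(w,\mathcal P)+10\eta$. Its entries on disjoint tuples are pairwise independent, so the distance has variance at most $r^2/N$. For large $N$, it is within $\eta$ of its mean with probability at least $9/10$.

The seed also specifies a constant number of random tuples. We use them to estimate the distance of every candidate from $w$ to within $\eta$, which succeeds with probability at least $9/10$. The algorithm answers according to the candidate with the smallest estimate. This choice does not depend on $x$. With probability at least $7/10$, the chosen candidate is at distance at most $\mathrm{dist}(w,\mathcal P)+13\eta$ from $w$. ∎

## 5 Impossibilities

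Without truthfulness, single-entry distinguishers of size $s$ can be fooled by models of size $\mathrm{poly}(n,s,1/\varepsilon)$ [TTV09, HLR23]. We show that truthful models admit no such bound, even with a single distinguisher and unlimited learning time.

**The Error Cannot Tend to Zero.** The first result is unconditional and allows the error to decay arbitrarily slowly.

**Theorem 5.1.** *For every function $\varepsilon(n)\to0$, there is a hereditary graph property $\mathcal P$ such that the following holds for infinitely many $n$. There are a graph $G^*\in\mathcal P$ on $\{0,1\}^n$ and a single-entry distinguisher $D$ of size $O(n^2)$ such that every truthful model that is $\varepsilon(n)$-indistinguishable from $G^*$ with respect to $D$ requires implementations of size greater than $2^n$.*

*Proof.* For each odd $\ell\ge3$, choose a large $n_\ell\ge\ell$, strictly increasing in $\ell$, with $\varepsilon(n_\ell)<1/(4\ell^2)$. Put $N=2^{n_\ell}$ and $m=\lfloor N/\ell\rfloor$. Take disjoint intervals $V_1,\dots,V_\ell$ of $m$ vertices each. Let $K_\ell$ be the graph on all $N$ vertices that completely joins cyclically consecutive intervals.

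Obtain $G_\ell$ from $K_\ell$ by deleting $\lfloor m^2/2\rfloor$ edges between $V_1$ and $V_2$. There are $2^{\Omega(m^2)}$ ways to do so. Only $2^{O(N\log N)}$ graphs can be relabeled to have a circuit of size at most $N$. For large $n_\ell$, we can therefore choose $G_\ell$ so that no relabeling of it has such a circuit. Let $\mathcal P$ consist of all relabelings of induced subgraphs of the graphs $G_\ell$.

Take $G^*=G_\ell$, and let $D$ accept when the sampled pair is an edge of $K_\ell$ and the sampled entry is 0. It accepts $G_\ell$ with probability at most $m^2/N^2$.

Consider a member of $\mathcal P$ on $N$ vertices that is not a relabeling of $G_\ell$. It comes from some $G_{\ell'}$ with $\ell'>\ell$, so it has no $\ell$-cycle. Averaging over the choices of one vertex from each interval shows that it misses at least $m^2$ edges of $K_\ell$. Hence $D$ accepts it with probability at least $2m^2/N^2$.

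The gap is at least $m^2/N^2\ge1/(4\ell^2)>\varepsilon(n_\ell)$. So an indistinguishable truthful model must generate a relabeling of $G_\ell$ for some seed. Fixing that seed proves the size bound. ∎

**A Single Law Can Force Superpolynomial Size.** The property above has infinitely many forbidden subgraphs. Under a cryptographic assumption, one constraint on four vertices already rules out polynomial dependence on $1/\varepsilon$.

Consider pairs of Boolean functions $E$ on $X^2$ and $G$ on $X^3$, encoded as the object $(x_1,x_2,x_3)\mapsto(E(x_1,x_2),G(x_1,x_2,x_3))$. Let $\mathcal P_{\mathrm{NAND}}$ be the hereditary property that, for all $u,v_1,v_2,v_3$,
$$G(v_1,v_2,v_3)=1\ \Longrightarrow\ E(u,v_3)=\mathrm{NAND}\big(E(u,v_1),E(u,v_2)\big).$$

**Theorem 5.2.** *Suppose that there is a one-way permutation secure against polynomial-size circuits. Then there are targets in $\mathcal P_{\mathrm{NAND}}$, polynomial-size single-entry distinguishers, and an error $\varepsilon(n)=1/\mathrm{poly}(n)$ for which no truthful $\varepsilon(n)$-indistinguishable models have polynomial-size implementations.*

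*Proof.* Let the permutation $\pi$ of $\{0,1\}^n$ be computed by a NAND circuit with $s=\mathrm{poly}(n)$ wires. We may assume that $s\le2^n$ is a power of two and that each gate reads two distinct wires. The first $\log s$ bits of a vertex $v$ name a wire, denoted $\mathrm{wire}(v)$.

Let $E^*(u,v)$ be the value of $\mathrm{wire}(v)$ on input $\pi^{-1}(u)$. Let $G^*(v_1,v_2,v_3)=1$ when the three wires are the two inputs and the output of a gate. This target is in $\mathcal P_{\mathrm{NAND}}$.

The distinguisher accepts in either of two cases: if $G(x_1,x_2,x_3)\ne G^*(x_1,x_2,x_3)$, or if $\mathrm{wire}(x_2)$ is the $j$-th output wire and $E(x_1,x_2)$ differs from the $j$-th bit of $x_1$. It has polynomial size and never accepts the target.

Put $\varepsilon=1/(4s^4)$. A truthful $\varepsilon$-indistinguishable model generates some $(E,G)\in\mathcal P_{\mathrm{NAND}}$ that is accepted with probability at most $\varepsilon$. Given a uniform $u$, choose independently for each wire $i$ a uniform vertex $v_i$ with $\mathrm{wire}(v_i)=i$.

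Each gate is missing from $G$ on these vertices with probability at most $s^3\varepsilon$. Each output value $E(u,v_i)$ is wrong with probability at most $s\varepsilon$. So with probability at least $1-(s^4+s^2)\varepsilon\ge1/2$, the values $E(u,v_i)$ form a valid computation with output $u$. The input wires then spell $\pi^{-1}(u)$. A polynomial-size implementation would therefore give a polynomial-size inverter. ∎
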